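# A characterization of the exponential turnpike property for well-posed linear systems with ergodic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for well-posed linear systems in Hilbert spaces whose coefficients are stationary and ergodic in time, the realization being known to the controller. Control and observation operators may be unbounded. The cost is quadratic or, more generally, smooth and strongly convex in the output and the control. Under integrability conditions on the data over one time unit, we prove that an exponential turnpike estimate holds almost surely if and only if the system is open-loop stabilizable and detectable with positive probability. The rate is deterministic and the prefactor is subexponential in the horizon. This prefactor is constant for periodic coefficients, but cannot be taken constant in general. For quadratic costs we determine the optimal rate.

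## 1. Introduction

Turnpike theorems come from the theory of economic growth [13]. They say that, over a long horizon, optimal solutions follow a reference trajectory which depends neither on the horizon nor on the initial state. We refer to [23] for a survey.

For time-invariant linear quadratic (LQ) problems in infinite dimension, exponential estimates were proved in [15, 22], and for admissible unbounded control operators in [8, 14]. Yang [27] treats dissipative hyperbolic systems with boundary control, boundary observation and convex costs. Necessary conditions, for bounded operators, are studied in [9].

Periodic turnpikes go back to Samuelson [16]. The starting point of this paper is the theorem of Trélat, Zeng and Zhang [20, Theorem 2.1]. It gives the exponential turnpike property for periodic LQ problems in Hilbert spaces, with bounded control and observation operators, under periodic exponential stabilizability and detectability. Unbounded control operators are left as an open problem in [20, Section 5.2]. Since then, a second proof has been given in finite dimension [28], and a periodic turnpike has been obtained for the Burgers equation [21].

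Beyond the periodic case, Riccati equations are studied under uniform stabilizability and detectability in [5], and finite-dimensional Hamiltonian systems over compact flows in [10]. The closest nonuniform result that we know is due to Bougerol [3]. He proved the exponential stability of the finite-dimensional, discrete-time Kalman filter with ergodic coefficients, under controllability and observability with positive probability.

In this paper we consider ergodic families of well-posed systems, under the integrability and convexity assumptions (H1)–(H2) below. Periodic systems correspond to a probability space with one point. We improve the theorem of [20] as follows.

- **Periodicity and uniformity are removed.** It suffices that, with positive probability, every state can be stabilized at finite cost, and that the same holds for the dual system. No bound or moment of this cost is needed. Actuators and sensors may be inactive for arbitrarily long times (Theorem 2.1).
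- **These conditions are necessary** (Theorem 2.1).
- **Control and observation operators may both be unbounded.** For well-posed systems, this answers the question of [20, Section 5.2].
- **For quadratic costs the estimate is two-sided**, and it gives the optimal rate (Theorem 2.2).

For arbitrary time dependence and uniformly bounded data, we also characterize the estimate with a constant prefactor (Theorem 2.3).

Our approach uses no Riccati equation. We start from the weak observability inequalities of Trélat, Wang and Xu [19] and Xu [26], and apply the subadditive ergodic theorem to their best constants. We then insert a weight into the duality identity between state and adjoint state. Exponential weights are used in [8, 27]. Here, as in Agmon's method [1], the weight has a variable rate, which is small when the system is hard to control or to observe. The ergodic theorem turns this variable rate into a positive mean rate.

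Section 2 contains the results and examples, Section 3 the auxiliary estimates, and Section 4 the proofs of the theorems. Section 5 discusses what remains open.

## 2. Main results

### 2.1. Formulation of the optimal control problem

Let $H\ne\{0\}$, $U$ and $Z$ be real separable Hilbert spaces. In the spirit of [18], we use the system
$$\dot y=A(t)y+B(t)u,\qquad z=C(t)y\tag{2.1}$$
only through its solution maps.

**Definition 2.1.** A *well-posed system* assigns to each $s\in\mathbb R$ a linear map
$$H\times L^2_{loc}([s,\infty);U)\ni(x,u)\mapsto (y,z)\in C([s,\infty);H)\times L^2_{loc}([s,\infty);Z)$$
with $y(s)=x$ and the following two properties. For $r\ge s$, the restriction of $(y,z)$ to $[r,\infty)$ is the image of $(y(r),u|_{[r,\infty)})$. There are numbers $\Gamma_k\ge1$, $k\in\mathbb Z$, such that
$$\|y(t)\|^2+\int_s^t\|z\|^2\le\Gamma_k^2\Big(\|y(s)\|^2+\int_s^t\|u\|^2\Big),\qquad k\le s\le t\le k+1.\tag{2.2}$$

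We call $(y,u,z)$ a *trajectory*, and write
$$\begin{pmatrix}y(t)\\ z|_{(s,t)}\end{pmatrix}=S(t,s)\begin{pmatrix}y(s)\\ u|_{(s,t)}\end{pmatrix},\qquad S(t,s)=\begin{pmatrix}\Phi(t,s)&L(t,s)\\ O(t,s)&D(t,s)\end{pmatrix}.$$
The norm of $S(t,s)$ is at most the product of the $\Gamma_k$ for which $(k,k+1)$ meets $(s,t)$.

A *dual trajectory* on an interval is a triple $(\lambda,v,w)$ such that
$$(\lambda(s),w|_{(s,t)})=S(t,s)^*(\lambda(t),v|_{(s,t)})$$
for all $s\le t$ in that interval. Formally, $-\dot\lambda=A^*\lambda+C^*v$ and $w=B^*\lambda$. Transposing the restriction property in Definition 2.1 shows that any $\lambda(T)\in H$ and $v\in L^2(s,T;Z)$ determine a unique dual trajectory on $[s,T]$. Trajectories and dual trajectories satisfy
$$\langle\lambda(s),y(s)\rangle-\langle\lambda(t),y(t)\rangle=\int_s^t\big(\langle v,z\rangle-\langle w,u\rangle\big).\tag{2.3}$$

Let $\sigma$ be an invertible, ergodic, measure-preserving transformation of a probability space $(\Omega,\mathcal F,\mathbb P)$. For a random variable $R$ and $t\in\mathbb R$, we write
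$$R_t(\omega)=R(\sigma^{\lfloor t\rfloor}\omega).$$
We call $R$ *tempered* if $R\ge1$ and, almost surely, $\log R_t=o(|t|)$ as $|t|\to\infty$.

To each $\omega$ we attach a well-posed system and a running cost $\ell(t,z,u)\ge0$. The data for $\sigma\omega$ at time $t$ are those for $\omega$ at time $t+1$. We usually omit $\omega$, and we assume the following.

**(H1)** The map $\omega\mapsto S(1,0)$ is strongly measurable, and $\Gamma_k=\Gamma\circ\sigma^k$ with $\mathbb E\log\Gamma<\infty$.

**(H2)** The function $\ell$ is jointly measurable, and $\mathbb E\int_0^1\ell(t,0,0)\,dt<\infty$. For some constant $\Lambda\ge1$, each $\ell(t,\cdot,\cdot)$ is $\Lambda^{-1}$-strongly convex on $Z\times U$, with a $\Lambda$-Lipschitz gradient.

The model case is the quadratic cost
$$\ell(t,z,u)=\tfrac12\|z-z_d(t)\|^2+\tfrac12\|u-u_d(t)\|^2.\tag{2.4}$$
Given $\omega$, $T>0$ and $y_0\in H$, consider
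$$(OCP)^T:\qquad \inf_{u\in L^2(0,T;U)}\int_0^T\ell(t,z(t),u(t))\,dt,\qquad y(0)=y_0 .$$

An *extremal* consists of a trajectory and a dual trajectory such that
$$(v(t),-w(t))=\nabla\ell(t,z(t),u(t))\quad\text{for a.e. }t.$$
For $x,\xi\in H$, there is exactly one extremal on $[s,T]$ with $y(s)=x$ and $\lambda(T)=\xi$. Indeed, the functional $u\mapsto\int_s^T\ell+\langle\xi,y(T)\rangle$ is differentiable and strongly convex. By (2.3) its gradient is $w+\nabla_u\ell$, where $(\lambda,v,w)$ is the dual trajectory with $\lambda(T)=\xi$ and $v=\nabla_z\ell$. In particular, $(OCP)^T$ has a unique solution $(y^T,u^T,z^T)$, with an adjoint state $\lambda^T$ such that $\lambda^T(T)=0$.

### 2.2. The ergodic turnpike theorem

A *stationary trajectory* is a family of trajectories on $\mathbb R$, defined for a.e. $\omega$, such that $(y,u,z)_{\sigma\omega}=(y,u,z)_\omega(\cdot+1)$ and $\omega\mapsto(y(0),u|_{(0,1)})$ is measurable. Stationary extremals are defined likewise, with $\lambda(0)$ measurable. The turnpike will be the solution of
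$$(Erg):\qquad\inf\ \mathbb E\int_0^1\ell(t,z(t),u(t))\,dt\quad\text{over all stationary trajectories.}$$
If $\Omega$ is a point, this is the periodic optimal control problem.

The next notions are pathwise versions of optimizability and estimatability [25].

**Definition 2.2.** The system is *open-loop stabilizable* at $\omega$ if, for each $x\in H$, some trajectory on $[0,\infty)$ with $y(0)=x$ satisfies
$$\sum_{k\ge0}\|y(k)\|^2+\int_0^\infty\|u\|^2<\infty.\tag{2.5}$$
It is *open-loop detectable* at $\omega$ if, for each $x\in H$, some dual trajectory on $(-\infty,0]$ with $\lambda(0)=x$ satisfies $\sum_{k\le0}\|\lambda(k)\|^2+\int_{-\infty}^0\|v\|^2<\infty$.

For an integer $n\ge1$ and $M\ge0$, define the random variables
$$\beta(n,M)=\sup_{\|x\|\le1}\big(\|\Phi(n,0)^*x\|-M\|L(n,0)^*x\|\big),\qquad\beta(n)=\inf_M\beta(n,M),$$
$$\gamma(n,M)=\sup_{\|x\|\le1}\big(\|\Phi(n,0)x\|-M\|O(n,0)x\|\big),\qquad\gamma(n)=\inf_M\gamma(n,M).$$
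They are the best constants in weak observability inequalities of the type used in [19, 26]. The influence of the initial state on the optimal final state is measured by
$$q(n)=\limsup_{\|y_0\|\to\infty}\frac{\|y^n(n)\|}{\|y_0\|}.$$
Finally, given an extremal on $\mathbb R$, denoted with bars, put
$$d^T(t)=\|y^T(t)-\bar y(t)\|+\|\lambda^T(t)-\bar\lambda(t)\|+\|(z^T-\bar z,u^T-\bar u)\|_{L^2(t,\min(t+1,T))}.$$

**Theorem 2.1.** *Under* (H1)–(H2)*, the following statements are equivalent.*

(a) *The system is open-loop stabilizable with positive probability, and open-loop detectable with positive probability.*

(b) *For some $n\ge1$, both $\mathbb E\log\beta(n)$ and $\mathbb E\log\gamma(n)$ belong to $[-\infty,0)$.*

(c) *On a set of positive probability, $\limsup_{n\to\infty}q(n)<1$.*

(d) *There are a stationary extremal, a number $\nu>0$ and a tempered $K$ such that, almost surely, $\|\bar y(t)\|+\|\bar\lambda(t)\|\le K_t$ on $\mathbb R$ and*
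$$d^T(t)\le K_0\,\|y_0-\bar y(0)\|\,e^{-\nu t}+K_T\,\|\bar\lambda(T)\|\,e^{-\nu(T-t)}\tag{2.6}$$
*for all $y_0\in H$, $T>0$ and $t\in[0,T]$.*

*In this case the stationary extremal is unique, and $(\bar y,\bar u,\bar z)$ is the unique solution of $(Erg)$.*

Thus, at any fixed accuracy, the initial layer has a length independent of $T$, and the final layer has length $o(T)$.

**Remark 2.1.** Theorem 2.1 contains [20, Theorem 2.1]. Rescale the period to $1$, let $\Omega$ be a point, and take $\ell=\frac12\|z-Cy_d\|^2+\frac12\langle Qu,u\rangle$. Separability, which serves only for measurability, is then unnecessary.

A stabilizing feedback gives $\beta(n)\le\frac12$ for large $n$, by (3.2) below. If $A+K_2C$ is exponentially stable, writing the uncontrolled equation as $\dot y=(A+K_2C)y-K_2z$ gives $\gamma(n)\le\frac12$ for large $n$. So (2.6) holds, and $K$ is a constant. For bounded $B$, the pointwise estimate of the control follows from $u=-Q^{-1}B^*\lambda$.

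Conversely, suppose that this periodic LQ problem satisfies $\|y^T(t)-\bar y(t)\|\le C(y_0)(e^{-\nu t}+e^{-\nu(T-t)})$ for every $y_0$ and all large $T$. Let $X^T(t)$ be the linear part of the affine map $y_0\mapsto y^T(t)$. The Banach–Steinhaus theorem bounds $\|X^n(n)\|$ and $n\|X^{2n}(n)\|$. Since $X^{2n}(2n)=X^n(n)X^{2n}(n)$, we get $q(2n)\to0$, and Lemma 3.2(ii) gives (b).

We next describe the rate. For the cost $\frac12\|z\|^2+\frac12\|u\|^2$, let $\Psi(t,s)x$ be the final state of the optimal trajectory on $[s,t]$ starting at $x$.

**Theorem 2.2.** *Assume* (H1)–(H2) *and* (a)*, with the quadratic cost* (2.4)*. There is a tempered $R$ such that, almost surely, for all $y_0\in H$ and $0\le t\le T$,*
$$R_t^{-1}\,\Xi\le\|y^T(t)-\bar y(t)\|+\|\lambda^T(t)-\bar\lambda(t)\|\le R_t\,\Xi,\tag{2.7}$$
*where $\Xi=\|\Psi(t,0)(y_0-\bar y(0))\|+\|\Psi(T,t)^*\bar\lambda(T)\|$. Moreover,*
$$\nu_*=-\limsup_{n\to\infty}\tfrac1n\log\|\Psi(n,0)\|$$
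*is almost surely a constant in $(0,\infty]$. Estimate* (2.6) *holds with some tempered $K$ for every $\nu\in(0,\nu_*)$, and for no $\nu>\nu_*$.*

The last theorem concerns constant prefactors. Its first part involves no probability.

**Theorem 2.3.** (i) *Consider one well-posed system and one measurable cost $\ell\ge0$, with arbitrary time dependence. Assume the convexity and Lipschitz conditions of* (H2)*, and that $\Gamma_k$ and $\int_k^{k+1}\ell(t,0,0)\,dt$ are bounded in $k$. The following are equivalent.*

- *There are an extremal on $\mathbb R$ with $\bar y,\bar\lambda$ bounded, and constants $K,\nu>0$, such that* (2.6) *holds for the problem on every interval $[s,T]$, with first term $K\|y_0-\bar y(s)\|e^{-\nu(t-s)}$.*
- *There are $n$ and $M$ such that, for all $k\in\mathbb Z$ and $x\in H$,*
$$\begin{aligned}\|\Phi(k+n,k)^*x\|&\le\tfrac12\|x\|+M\|L(k+n,k)^*x\|,\\ \|\Phi(k+n,k)x\|&\le\tfrac12\|x\|+M\|O(k+n,k)x\|.\end{aligned}\tag{2.8}$$

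(ii) *Assume* (H1)–(H2)*, where $\sigma$ is a uniquely ergodic homeomorphism of a compact metric space. Assume also that $\omega\mapsto S(1,0)$ is norm continuous, and that $\Gamma$ and $\int_0^1\ell(t,0,0)\,dt$ are bounded. Then* (a) *implies the properties in* (i) *for every $\omega$, with constants independent of $\omega$.*

Part (ii) applies, through the hull, when the sequence $S(k+1,k)$ is almost periodic in operator norm.

### 2.3. Examples

In these examples all coefficients are measurable and stationary. In the first two, the cost is any function satisfying (H2).

#### 2.3.1. Heat equation with intermittent boundary control and observation

On a smooth, bounded, connected domain $\mathcal O$, consider
$$\partial_ty=\Delta y+a(x,t)y,\qquad\partial_{\mathbf n}y=b(x,t)u\ \text{ on }\partial\mathcal O,\qquad z=c(x,t)\,y|_{\partial\mathcal O},$$
with $H=L^2(\mathcal O)$ and $U=Z=L^2(\partial\mathcal O)$. Assume that $0\le b,c\le1$ and that $\|a\|_\infty:=\|a\|_{L^\infty(\mathcal O\times(0,1))}$ is integrable. The energy and trace inequalities give (2.2) with $\log\Gamma\le C(1+\|a\|_\infty)$.

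Suppose that, with positive probability, $b>0$ on some nonempty open subset of $\partial\mathcal O\times(0,1)$. Suppose the same for $c$. The two events may be disjoint, and the open sets may be arbitrarily small. We claim that (2.6) holds.

On the event concerning $c$, let $O(1,0)x=0$. The uncontrolled solution then has zero Cauchy data on a piece $\Sigma\times(t_1,t_2)$ of the boundary. Extend it by zero across $\Sigma$. By unique continuation for the heat equation with a bounded potential [17], it vanishes on $\mathcal O\times(t_1,t_2)$. Hence $\Phi(1,0)x=0$.

If $\gamma(1)>\varepsilon>0$, there are $x_j$ in the unit ball with $\|\Phi(1,0)x_j\|\ge\varepsilon+j\|O(1,0)x_j\|$. As $\Phi(1,0)$ is compact, a weak limit point $x$ satisfies $O(1,0)x=0$ and $\Phi(1,0)x\ne0$, a contradiction. So $\gamma(1)=0$ with positive probability, and $\mathbb E\log\gamma(1)=-\infty$. The adjoint equation gives $\mathbb E\log\beta(1)=-\infty$ in the same way, and (b) holds.

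#### 2.3.2. Wave equation with boundary control and observation

On $(0,1)$, in the energy space, consider
$$y_{tt}=y_{xx}+a(x,t)y_t,\qquad y(0,t)=0,\qquad y_x(1,t)=b(t)u,\qquad z=c(t)y_t(1,t),$$
with the same bounds on $a,b,c$. Put $\xi_\pm=y_t\pm y_x$ and $W=\int_0^1(\xi_+^2+(1+2x)\xi_-^2)\,dx$. Then
$$W'+\xi_-(1,t)^2\le8u^2+C(1+\|a\|_\infty)W\quad\text{on }(0,1).$$
Since $z=c\,(\xi_-(1,t)+bu)$, this gives (H1).

Suppose that each of the events $\{b=1\text{ on }(0,3)\}$ and $\{c=1\text{ on }(0,3)\}$ has positive probability. For $u=0$, the classical sidewise energy
$$F(x)=\int_{1-x}^{2+x}(y_t^2+y_x^2)(x,t)\,dt$$
satisfies $F'\ge-\|a\|_{L^\infty((0,1)\times(0,3))}F$. On the second event, $F(1)=\|z\|_{L^2(0,3)}^2$. A multiple of this quantity therefore bounds the energy integrated over $1<t<2$, and hence the energy at time $3$. So $\gamma(3)=0$ on that event. The adjoint equation has the same form with $-a$ in place of $a$, so $\beta(3)=0$ on the first event. Thus (b) holds. This covers every bounded periodic $a$ with $b=c=1$.

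#### 2.3.3. The prefactor cannot be constant

Let $\chi(t)$ be constant on each $[k,k+1)$, with independent Bernoulli values of mean $p\in(0,1)$. Take
$$\dot y=\chi u,\qquad z=\chi y,\qquad \ell=\tfrac12z^2+\tfrac12(u-\chi)^2.$$
Extremals solve $\dot y=\chi(1-\lambda)$, $\dot\lambda=-\chi y$, so $\bar y=0$ and $\bar\lambda=1$. Also $\Psi(t,s)=1/\cosh\int_s^t\chi$, so $\nu_*=p$. For $y_0=0$,
$$|y^T(t)-\bar y|+|\lambda^T(t)-\bar\lambda|=\frac{\exp\int_0^t\chi}{\cosh\int_0^T\chi}\ge\exp\Big(-\int_t^T\chi\Big).$$
Almost surely, $\chi$ vanishes on intervals $(t,T)$ with both $t$ and $T-t$ arbitrarily large. Hence no bound $C(e^{-\nu t}+e^{-\nu(T-t)})$ holds, even with $C$ and $\nu>0$ depending on $\omega$.

## 3. Auxiliary results

We discard invariant null sets without further mention.

### 3.1. Reminders on tempered random variables

The following facts are standard (see [2, Chapter 4]). We include the short proof.

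**Lemma 3.1.** (i) *Sums, products and shifts of tempered variables are tempered. If $R\ge1$ and $\mathbb E\log R<\infty$, then $R$ is tempered.*

(ii) *If $R$ is tempered and $\varepsilon>0$, there is a tempered $R'$ with $R_r\le R'_t\,e^{\varepsilon|t-r|}$ for all $r,t$.*

(iii) *If $f>0$ is bounded and $0<c<\mathbb Ef$, there is a tempered $R$ with $|\int_r^tf_s\,ds|\ge c|t-r|-\log R_t$ for all $r,t$.*

(iv) *If $\mathbb P(\Omega_0)>0$ and $\tau=\min\{k\ge1:\sigma^k\omega\in\Omega_0\}$, then $e^\tau$ is tempered.*

*Proof.* For integrable $f$ and $\eta>0$, Birkhoff's theorem for $\sigma$ and $\sigma^{-1}$ gives a finite $C_\eta(\omega)$ such that, for all integers $k\le l$,
$$\Big|\sum_{j=k}^{l-1}(f_j-\mathbb Ef)\Big|\le C_\eta+\eta(|k|+|l|)\le C_\eta+2\eta\min(|k|,|l|)+\eta(l-k).\tag{3.1}$$
Taking $l=k+1$ proves the second assertion of (i), and the first is clear. By (3.1), the best constant in (iii) for integer times is tempered. Fractional parts only cost a constant factor.

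For (ii), take $R'=e^\varepsilon\sup_{k\in\mathbb Z}e^{-\varepsilon|k|}R_k$. If $R_k\le Ce^{\eta|k|}$ with $\eta<\varepsilon$, then $R'_l\le Ce^\varepsilon e^{\eta|l|}$.

For (iv), the time of the $j$-th visit to $\Omega_0$ is equivalent to $j/\mathbb P(\Omega_0)$ as $j\to\pm\infty$. So the gaps between visits are $o(|j|)$. ∎

We refer to (ii) as *moving* a tempered factor from time $r$ to time $t$.

### 3.2. Properties of the weak observability constants

Read in reversed time, dual trajectories are the trajectories of a family over $\sigma^{-1}$ satisfying (2.2) and (H1). Its state need not be continuous, but continuity is not used in this subsection. This *reversal* exchanges stabilizability and detectability, and it replaces $(\beta(n),\gamma(n))$ by $(\gamma(n),\beta(n))\circ\sigma^{-n}$.

For every trajectory and every $\xi\in H$,
$$\langle\Phi(n,0)^*\xi,y(0)\rangle=\langle\xi,y(n)\rangle-\langle L(n,0)^*\xi,u\rangle.\tag{3.2}$$
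Part (i) of the next lemma adapts a known fact about products of random matrices [4].

**Lemma 3.2.** (i) *If $\limsup_n\gamma(n)<1$ with positive probability, then $\mathbb E\log\gamma(n)<0$ for all large $n$. The same holds for $\beta$.*

(ii) *With $M=2\Lambda\|S(n,0)\|$, we have $\beta(n,M)\le q(n)$ and $\gamma(n,M)\le q(n)$.*

*Proof.* (i) For an uncontrolled trajectory, chain the inequalities defining $\gamma$ on $[0,n]$ and on $[n,n+k]$. This gives
$$\gamma(n+k)\le\gamma(n)\cdot\gamma(k)\circ\sigma^n.$$
Dual trajectories with $v=0$ give the same for $\beta$. Also $\beta(1),\gamma(1)\le\Gamma$. Kingman's theorem [24, Theorem 3.3] therefore applies: $\frac1n\log\gamma(n)$ converges almost surely to $\lim_n\frac1n\mathbb E\log\gamma(n)\in[-\infty,\infty)$.

By assumption there are $\vartheta\in(0,1)$, an integer $n_0$ and an event $\Omega_0$ of positive probability on which $\gamma(n)\le\vartheta$ for all $n\ge n_0$. For $\omega\in\Omega_0$, let $t_j$ be the time of the $(jn_0)$-th return to $\Omega_0$. Then $\gamma(t_j)\le\vartheta^j$ and $t_j/j\to n_0/\mathbb P(\Omega_0)$. So the limit is negative. The proof for $\beta$ is identical.

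(ii) Write $\zeta=(z,u)$. Since $\ell\ge0$, we have $\|\nabla\ell(t,0)\|^2\le2\Lambda\ell(t,0)$. Consequently
$$\tfrac1{4\Lambda}\|\zeta\|^2-2\Lambda^2\ell(t,0)\le\ell(t,\zeta)\le\Lambda\|\zeta\|^2+2\ell(t,0).$$
Comparing the optimal control with the zero control gives $\|u^n\|\le2\Lambda\|O(n,0)y_0\|+C$, with $C$ independent of $y_0$.

Take $y_0=rx$ with $\|x\|=1$. In the identity $\Phi(n,0)y_0=y^n(n)-L(n,0)u^n$ and in (3.2), divide by $r$ and let $r\to\infty$. We obtain
$$\|\Phi(n,0)x\|\le q(n)+M\|O(n,0)x\|,\qquad\langle\Phi(n,0)^*\xi,x\rangle\le q(n)\|\xi\|+M\|L(n,0)^*\xi\|.\qquad∎$$

The next lemma is of Datko type (see [6], and [7] for nonuniform versions without control).

**Lemma 3.3.** *Let $V^n(x)$ be the minimum of $\sum_{k=0}^n\|y(k)\|^2+\int_0^n\|u\|^2$ subject to $y(0)=x$. Put $\Pi=\sup_n\sup_{\|x\|\le1}V^n(x)$. The system is open-loop stabilizable at $\omega$ if and only if $\Pi(\omega)<\infty$. If this happens with positive probability, then it happens almost surely, and $\beta(n)\to0$ almost surely.*

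*Proof.* The $V^n$ are bounded nonnegative quadratic forms, measurable in $\omega$. By weak compactness of bounded sets of controls, $V^n(x)$ increases to the infimum of the expression in (2.5), and this infimum is attained when it is finite. The first assertion now follows from the Banach–Steinhaus theorem.

Using the zero control on $(0,1)$, we see that $\Pi_1<\infty$ implies $\Pi_0<\infty$. By ergodicity, $\{\Pi<\infty\}$ has probability $0$ or $1$. Suppose that it has probability $1$.

Take the minimizer of (2.5), and let $W_k=\sum_{j\ge k}\|y(j)\|^2+\int_k^\infty\|u\|^2$. Its tails are optimal, so $W_k\le\Pi_k\|y(k)\|^2$ and
$$W_{k+1}\le W_k-\|y(k)\|^2\le(1-\Pi_k^{-1})W_k .$$
Since $\|y(n)\|^2\le W_n$ and $\|u\|^2\le W_0\le\Pi\|x\|^2$, identity (3.2) gives
$$\beta(n)^2\le\Pi\prod_{k=0}^{n-1}(1-\Pi_k^{-1}).$$
By Birkhoff's theorem, $\sum_k\Pi_k^{-1}=\infty$. Hence the right-hand side tends to $0$. ∎

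**Lemma 3.4.** *Assume* (b)*. There are $\alpha>0$ and a tempered $\Theta$ such that all trajectories and dual trajectories satisfy, for $s\le t\le T$,*
$$\|y(t)\|^2\le\Theta_t\Big(e^{-2\alpha(t-s)}\|y(s)\|^2+\int_s^te^{-2\alpha(t-r)}(\|u\|^2+\|z\|^2)\,dr\Big),\tag{3.3}$$
$$\|\lambda(t)\|^2\le\Theta_t\Big(e^{-2\alpha(T-t)}\|\lambda(T)\|^2+\int_t^Te^{-2\alpha(r-t)}(\|v\|^2+\|w\|^2)\,dr\Big).\tag{3.4}$$
*For a single system with bounded $\Gamma_k$ satisfying* (2.8)*, the same holds with a constant $\Theta$.*

*Proof.* By reversal it suffices to prove (3.3). By monotone convergence, choose $M$, $\delta\in(0,1)$ and $c>0$ such that $a=\max(\gamma(n,M),\delta)$ satisfies $\mathbb E\log a<-cn$. The variable $\log a$ is integrable.

On $[k,k+n]$ we have $y(k+n)=\Phi y(k)+Lu$ and $Oy(k)=z-Du$. Therefore
$$\|y(k+n)\|\le a_k\|y(k)\|+b_k\|(z,u)\|_{L^2(k,k+n)},\tag{3.5}$$
where $b=(2M+1)\Gamma_0\cdots\Gamma_{n-1}$ is tempered.

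The map $\sigma^n$ need not be ergodic, so we must choose where to start iterating (3.5). Let $\psi$ be the conditional expectation of $\log a$ given the $\sigma^n$-invariant sets. The sum $\psi_0+\dots+\psi_{n-1}$ is $\sigma$-invariant, so it equals $n\,\mathbb E\log a$. Hence, almost surely, $\psi_k<-cn$ for all $k$ in some residue class modulo $n$. Define
$$R=\sup_{j\ge0}\ e^{cnj}\prod_{i=1}^ja_{-in}\quad\text{if }\psi<-cn,\qquad R=1\quad\text{otherwise.}$$
As in (3.1), Birkhoff's theorem for $\sigma^{\pm n}$ gives
$$\sum_{i=1}^j\log a_{k-in}\le j\psi_k+C_\eta+2\eta|k|+\eta jn.$$
For fixed $\omega$, the sequence $\psi_k$ takes at most $n$ values. So $\log R_k\le C_\eta+2\eta|k|$ for all small $\eta$, and $R$ is tempered.

Cut $[s,t]$ at the points of the residue class found above. This produces intervals $I$ of length $n$, and at most two shorter ones. Iterate (3.5) over the former, bounding the products of the $a_k$ by means of $R$ at the last cut point. Use (2.2) on the latter. After moving all tempered factors to time $t$, we obtain a tempered $R'$ such that
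$$\|y(t)\|\le R'_t\Big(e^{-c(t-s)/2}\|y(s)\|+\sum_Ie^{-c(t-\min I)/2}\|(z,u)\|_{L^2(I)}\Big).$$
The Cauchy–Schwarz inequality gives (3.3) with $\alpha=c/4$.

Under (2.8), inequality (3.5) holds with $a_k=\frac12$ and bounded $b_k$. The same iteration, along any residue class, then gives a constant $\Theta$. ∎

### 3.3. Exponential estimate

Consider a trajectory and a dual trajectory on $[s,T]$, and put $\mathcal E=\|u\|^2+\|z\|^2+\|v\|^2+\|w\|^2$. With $m=1/(8\Lambda^3)$, we shall assume that
$$\langle v,z\rangle-\langle w,u\rangle\ge m\mathcal E-g\quad\text{a.e.},\qquad 0\le g\in L^1(s,T).\tag{3.6}$$

This holds in two cases. Write $\zeta=(z,u)$ and $p=(v,-w)$, so that the left-hand side is $\langle p,\zeta\rangle$.

- For the *difference of two extremals*, (H2) gives $\langle p,\zeta\rangle\ge\Lambda^{-1}\|\zeta\|^2\ge4m\mathcal E$. So we may take $g=0$.
- For *one extremal*, let $p_0=\nabla\ell(t,0)$. Then $\langle p,\zeta\rangle\ge4m(\|\zeta\|^2+\|p-p_0\|^2)-\|p_0\|\|\zeta\|$. Since $\|p_0\|^2\le2\Lambda\ell(t,0)$, we may take $g=C\ell(t,0)$, with $C$ depending only on $\Lambda$.

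The following proposition is the main estimate. It is deterministic and requires no growth condition on $\Theta$.

**Proposition 3.1.** *Assume* (3.3)*,* (3.4) *and* (3.6)*, where $\Theta_t\ge1$ is constant on each $[k,k+1)$. Put*
$$\kappa_t=\frac{m\alpha}{4\Theta_t},\qquad\rho(r,t)=\Big|\int_r^t\kappa\Big|.$$
*Then, for all $t\in[s,T]$,*
$$\|y(t)\|^2+\|\lambda(t)\|^2\le\frac{8\Theta_t}{m^2}\Big(\Theta_se^{-\rho(s,t)}\|y(s)\|^2+\Theta_Te^{-\rho(T,t)}\|\lambda(T)\|^2+\int_s^Te^{-\rho(r,t)}g(r)\,dr\Big).$$

*Proof.* Fix $t_0\in[s,T]$ and let $\phi(r)=e^{-\rho(r,t_0)}$. Then $|\phi'|\le\kappa\phi$. Since $\kappa\le\alpha$, also $\phi(t)\le e^{\alpha|t-r|}\phi(r)$. Define on $[s,T]$
$$d\mu=\mathcal E\,dr+\|y(s)\|^2\delta_s+\|\lambda(T)\|^2\delta_T,\qquad \mathcal I=\int\phi\,d\mu<\infty,$$
where $\delta_s,\delta_T$ are Dirac masses. Adding (3.3) and (3.4) gives
$$\phi(t)\big(\|y(t)\|^2+\|\lambda(t)\|^2\big)\le\Theta_t\int e^{-\alpha|t-r|}\phi(r)\,d\mu(r)\le\Theta_t\,\mathcal I.\tag{3.7}$$

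By (2.3), the function $h=\langle\lambda,y\rangle$ is absolutely continuous, and (3.6) reads $-h'\ge m\mathcal E-g$. Multiplying by $\phi$ and integrating by parts, we get
$$m\int_s^T\phi\,\mathcal E\le\int_s^T\phi g+\phi(s)h(s)-\phi(T)h(T)+\int_s^T\phi'h.\tag{3.8}$$
The product $\kappa_t\Theta_t$ is constant. So the first inequality in (3.7) and Fubini's theorem give
$$\Big|\int_s^T\phi'h\Big|\le\frac12\cdot\frac{m\alpha}4\cdot\frac2\alpha\,\mathcal I=\frac m4\,\mathcal I .$$
By (3.7) at $t=s$,
$$\phi(s)|h(s)|\le\big(\phi(s)\|y(s)\|^2\big)^{1/2}(\Theta_s\mathcal I)^{1/2}\le\frac m4\,\mathcal I+\frac{\Theta_s}m\phi(s)\|y(s)\|^2 .$$
The term at $T$ is treated likewise, with $y$ and $\lambda$ exchanged.

Let $X=\Theta_s\phi(s)\|y(s)\|^2+\Theta_T\phi(T)\|\lambda(T)\|^2$. As $\int\phi\,\mathcal E\ge\mathcal I-X$, inequality (3.8) yields
$$m(\mathcal I-X)\le\int_s^T\phi g+\frac{3m}4\,\mathcal I+\frac Xm.$$
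Hence $\mathcal I\le8m^{-2}(X+\int\phi g)$. We conclude by (3.7) at $t=t_0$. ∎

**Proposition 3.2.** *Assume* (b)*. There are $\nu_0>0$ and a tempered $N$ such that* (3.6) *implies, for $t\in[s,T]$,*
$$\|y(t)\|^2+\|\lambda(t)\|^2\le N_t^2\Big(e^{-2\nu_0(t-s)}\|y(s)\|^2+e^{-2\nu_0(T-t)}\|\lambda(T)\|^2+\int_s^Te^{-2\nu_0|t-r|}g(r)\,dr\Big).\tag{3.9}$$
*For a single system with bounded $\Gamma_k$ satisfying* (2.8)*, this holds with a constant $N$.*

*Proof.* Take $\Theta$ from Lemma 3.4. The random variable $\kappa$ is positive and bounded, so we can choose $0<3\nu_0<\mathbb E\kappa$. No moment of $\Theta$ is needed for this. By Lemma 3.1(iii), $e^{-\rho(r,t)}\le R_te^{-3\nu_0|t-r|}$ with $R$ tempered. Insert this in Proposition 3.1, and move $\Theta_s$ and $\Theta_T$ to time $t$ with $\varepsilon=\nu_0$. If $\Theta$ is constant, so is $\kappa$, and Proposition 3.1 is already of the form (3.9). ∎

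When $g=0$, (2.3) and (3.6) also give, for $t\le t'$,
$$m\int_t^{t'}\mathcal E\le\|y(t)\|\|\lambda(t)\|+\|y(t')\|\|\lambda(t')\|.\tag{3.10}$$

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 2.1

**Step 1: (a) and (b) are equivalent.** Assume (a). Lemmas 3.3 and 3.2(i) give $\mathbb E\log\beta(n)<0$ for all large $n$. By reversal and invariance of $\mathbb P$, the same holds for $\gamma$. This proves (b).

Assume (b). This condition does not involve $\ell$, so we may use the cost $\frac12\|z\|^2+\frac12\|u\|^2$, for which $g=0$. By (3.9) and (2.3), the extremal on $[0,n]$ with $y(0)=x$ and $\lambda(n)=0$ satisfies
$$\sum_{k=0}^n\|y(k)\|^2\le\|x\|^2\sum_{k\ge0}N_k^2e^{-2\nu_0k},\qquad\int_0^n\|u\|^2\le\langle\lambda(0),x\rangle\le N_0\|x\|^2 .$$
Thus $\Pi<\infty$, and the system is almost surely open-loop stabilizable by Lemma 3.3. The extremals on $[-n,0]$ with $y(-n)=0$ and $\lambda(0)=x$ give detectability in the same way.

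**Step 2: (b) implies (d).** For integers $j<k$, consider the extremal on $[j,k]$ with $y^{j,k}(j)=0$ and $\lambda^{j,k}(k)=0$. It satisfies (3.6) with $g=C\ell(t,0)$, and $1+\int_0^1g$ is tempered by (H2). By (3.9) and Lemma 3.1(ii), there is a tempered $R$, independent of $j$ and $k$, such that
$$\|y^{j,k}(t)\|+\|\lambda^{j,k}(t)\|\le R_t,\qquad t\in[j,k].$$
If $[j,k]\subset[j',k']$, apply (3.9) to the difference of the two extremals. For $t\in[j,k]$ this gives
$$\|y^{j,k}(t)-y^{j',k'}(t)\|^2+\|\lambda^{j,k}(t)-\lambda^{j',k'}(t)\|^2\le N_t^2\big(R_j^2e^{-2\nu_0(t-j)}+R_k^2e^{-2\nu_0(k-t)}\big).$$

So the states and adjoint states converge locally uniformly as $j\to-\infty$ and $k\to\infty$. By (3.10), the other components converge in $L^2_{loc}$. The limit is an extremal on $\mathbb R$, because the $S(t,s)$ are bounded and $\nabla\ell$ is Lipschitz. It satisfies $\|\bar y(t)\|+\|\bar\lambda(t)\|\le R_t$.

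The finite-horizon minimizers are measurable in $\omega$, as limits of gradient iterations with a measurable step size. Moreover, the extremal for $\sigma\omega$ on $[j,k]$ is the translate of the one for $\omega$ on $[j+1,k+1]$. The limit is therefore stationary.

Now apply (3.9) on $[0,T]$ to the difference between the optimal and the stationary extremal:
$$\|y^T(t)-\bar y(t)\|+\|\lambda^T(t)-\bar\lambda(t)\|\le\sqrt2\,N_t\big(\|y_0-\bar y(0)\|e^{-\nu_0t}+\|\bar\lambda(T)\|e^{-\nu_0(T-t)}\big).$$
Move $N_t$ to time $0$ in the first term and to time $T$ in the second. Then use (3.10) with $t'=\min(t+1,T)$ for the output and the control. This gives (2.6) with $\nu=\nu_0/2$.

**Step 3: (d) implies (c), and (c) implies (b).** Estimate (2.6) at $t=T=n$ gives $q(n)\le K_0e^{-\nu n}$, hence (c). If (c) holds, Lemma 3.2(ii) shows that $\limsup\beta(n)<1$ and $\limsup\gamma(n)<1$ with positive probability. Lemma 3.2(i) then gives (b).

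**Step 4: uniqueness and optimality.** By recurrence, a finite random variable $f$ is almost surely such that $f_k$ stays bounded along some sequence $k\to+\infty$, and along some sequence $k\to-\infty$. Apply (3.9) to the difference of two stationary extremals, letting $s\to-\infty$ and $T\to\infty$ along such sequences. The difference vanishes.

Let $(y,u,z)$ be a stationary trajectory with finite cost. One such trajectory is zero. Put $\zeta=(z,u)$, $\bar\zeta=(\bar z,\bar u)$ and $h=\langle\bar\lambda,y-\bar y\rangle$. Strong convexity and (2.3) give
$$\int_0^n\ell(t,\zeta)\ge\int_0^n\ell(t,\bar\zeta)+\frac1{2\Lambda}\int_0^n\|\zeta-\bar\zeta\|^2+h(0)-h(n).$$
Divide by $n$, and let $n\to\infty$ along a sequence on which $h(n)$ is bounded. Birkhoff's theorem for nonnegative variables yields
$$\mathbb E\int_0^1\ell(t,\zeta)\ge\mathbb E\int_0^1\ell(t,\bar\zeta)+\frac1{2\Lambda}\,\mathbb E\int_0^1\|\zeta-\bar\zeta\|^2 .$$
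Hence $(\bar y,\bar u,\bar z)$ solves $(Erg)$, and every solution has $\zeta=\bar\zeta$. Finally, apply (3.3) to the difference, with $s\to-\infty$ along a sequence on which $\|y(s)-\bar y(s)\|$ is bounded. This gives $y=\bar y$. ∎

### 4.2. Proof of Theorem 2.2

We use the scattering form of the optimality system, which is classical in filtering theory [12]. Differences of extremals are *homogeneous* extremals, meaning that $v=z$ and $w=-u$. On $[s,t]$ they depend linearly on $(y(s),\lambda(t))$. For two of them, (2.3) reads
$$\langle\lambda_1(s),y_2(s)\rangle-\langle\lambda_1(t),y_2(t)\rangle=\int_s^t\big(\langle z_1,z_2\rangle+\langle u_1,u_2\rangle\big).$$
The right-hand side is a symmetric nonnegative form. It follows that
$$y(t)=\Psi(t,s)y(s)-G(t,s)\lambda(t),\qquad\lambda(s)=P(t,s)y(s)+\Psi(t,s)^*\lambda(t),$$
where $G(t,s)$ and $P(t,s)$ are self-adjoint and nonnegative. Applying (3.9) at the two endpoints gives
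$$\|G(t,s)\|\le N_t,\qquad\|P(t,s)\|\le N_s,\qquad\|\Psi(t,s)\|\le N_se^{-\nu_0(t-s)}.\tag{4.1}$$

Take a homogeneous extremal on $[s,T]$ and a time $t\in[s,T]$. Write $y=y(t)$, $\lambda=\lambda(t)$, $G=G(t,s)$ and $P=P(T,t)$. Then
$$y+G\lambda=\xi_1:=\Psi(t,s)y(s),\qquad\lambda-Py=\xi_2:=\Psi(T,t)^*\lambda(T).$$
Let $Y=(y,\lambda)$ and $\xi=(\xi_1,\xi_2)$ in $H\times H$. By (4.1), $\|\xi\|\le2N_t\|Y\|$. Moreover,
$$N_t^{-1}\big(\|G\lambda\|^2+\|Py\|^2\big)\le\langle G\lambda,\lambda\rangle+\langle Py,y\rangle=\langle\xi_1,\lambda\rangle-\langle\xi_2,y\rangle\le\|\xi\|\|Y\|.$$
Hence $\|Y\|^2\le2\|\xi\|^2+2N_t\|\xi\|\|Y\|$, and so $\|Y\|\le3N_t\|\xi\|$. These two bounds prove (2.7).

If $\lambda(T)=0$, then $\xi_2=0$ and $y(T)=\Psi(T,t)y(t)$. Therefore
$$\|\Psi(T,s)\|\le3N_t\,\|\Psi(T,t)\|\,\|\Psi(t,s)\|.\tag{4.2}$$
Taking $s=0$ and $t=1$ gives $\nu_*\ge\nu_*\circ\sigma$. By ergodicity $\nu_*$ is almost surely constant, and $\nu_*\ge\nu_0$ by (4.1).

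Let $0<\nu<\nu'<\nu_*$. Choose $M$ so large that the event
$$\Omega_0=\Big\{N\le M,\ \sup_{n\ge0}e^{\nu'n}\|\Psi(n,0)\|\le M\Big\}$$
has positive probability, and let $\tau$ be as in Lemma 3.1(iv). Given $s$, let $r$ be the first integer larger than $s$ with $\sigma^r\omega\in\Omega_0$. Then $r-s\le\tau_s$. For $t\ge r$, use (4.2) to split at $r$ and at $\lfloor t\rfloor$. With (4.1), this gives
$$\|\Psi(t,s)\|\le9M^2N_t^2N_s\,e^{\nu'(1+\tau_s)}e^{-\nu'(t-s)}.$$
For $s\le t<r$, the same bound follows directly from (4.1).

Insert this bound in (2.7), move the tempered factors to the times $0$ and $T$, and use (3.10). We obtain (2.6) with rate $\nu$. Conversely, (2.6) with rate $\nu$ gives $\|\Psi(n,0)\|=q(n)\le K_0e^{-\nu n}$, so $\nu\le\nu_*$. ∎

### 4.3. Proof of Theorem 2.3

(i) Under (2.8), estimate (3.9) holds with a constant $N$. Repeat the construction in Step 2 of Section 4.1, where $R$ is now constant. It gives a bounded extremal on $\mathbb R$, and the estimate on every $[s,T]$. The constants depend only on $n$, $M$, $\Lambda$ and the two assumed bounds.

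Conversely, choose $n$ with $Ke^{-\nu n}\le\frac12$. The proof of Lemma 3.2(ii) is deterministic. Applied on each $[k,k+n]$, it gives (2.8) with $M=2\Lambda(\sup_k\Gamma_k)^n$.

(ii) By Theorem 2.1, condition (b) holds. Take $n$, $a$ and $c$ as in the proof of Lemma 3.4. The function $\log a$ is now continuous on $\Omega$. By unique ergodicity its Birkhoff averages converge uniformly. So, for all large $j$ and all $\omega$,
$$\sum_{k=0}^{nj-1}\log a_k\le-cnj .$$
For each $\omega$, some $i\in\{0,\dots,n-1\}$ then satisfies $\prod_{l=0}^{j-1}a_{i+ln}\le e^{-cj}$.

For an uncontrolled trajectory, use (3.5) on $[i,i+nj]$ and (2.2) on the rest of $[0,n(j+1)]$. This gives
$$\|y(n(j+1))\|\le(\sup\Gamma)^ne^{-cj}\|y(0)\|+C_j\|z\|_{L^2(0,n(j+1))},$$
with $C_j$ independent of $\omega$. For large $j$, this is the second inequality of (2.8), with $n(j+1)$ in place of $n$, for every $\omega$ and hence for every $k$. The first inequality follows by reversal, and (i) applies. ∎

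## 5. Further comments

### 5.1. Nonlinear dynamics

Our costs need not be quadratic, but the dynamics are linear. The nonlinear question raised in [20, Section 5.1] is not settled here. In the ergodic setting there is an additional difficulty. The factor $N_t$ in (3.9) may be unbounded, so a linearization argument would have to work in neighborhoods of the turnpike whose radius is not bounded below.

### 5.2. Nonanticipative controls

We have optimized separately for each realization of the coefficients, as is natural for deterministic aperiodic data or known schedules. If the control may depend only on the past, the adjoint equation becomes a backward stochastic equation. See [11] for ergodic LQ problems of that kind. We do not know whether a condition as weak as (a) characterizes a turnpike property in that setting.
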